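# When Small Tasks Suffice: A Trichotomy for Zero-Shot Transfer with Deictic Object-Oriented Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Deictic object-oriented representations let an agent learn transition dynamics on toy tasks and reuse them on larger ones. That toy tasks reveal all of the dynamics has so far been an empirical observation. We determine when it is guaranteed, in the worst case over schemas. Our setting is that of possibly nested existential predicates, including propositions, that compare integer attributes for equality up to constant offsets, with attributes moving by at most one unit per step.

Every finite set of such comparisons has one of three types, which can be recognised in polynomial time. For the first two types, tasks with polynomially many objects, in the schema size and the horizon, determine the dynamics of all tasks up to that horizon, even if the dynamics are stochastic. For the third, exponentially many objects can be necessary at horizon three. With an unlimited horizon, the necessary task size has a computable bound exactly for the first type. This is also the only type for which a learner of deterministic dynamics can always stop with a model that is correct on every task. The comparisons used by Taxi on a fixed grid, Taxi on arbitrary grids and Sokoban realise the three types.

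## 1 Introduction

Transfer in reinforcement learning (RL) is most valuable when the training tasks are much cheaper than the tasks one wants to solve. Object-oriented representations suit this goal because one description covers tasks with any number of objects [5, 10]. In particular, Marom and Rosman [16] introduced Deictic Object-Oriented Markov decision processes (Deictic OO-MDPs), in which each object changes according to a fixed list of questions about its surroundings. They found that tasks with up to three passengers taught the complete dynamics of their Taxi domain. They also found that a Sokoban level with 7,961 states taught everything needed for a level with about a million.

The representation ensures that what has been learned can be reused. It does not ensure that small tasks contain everything there is to learn. Existing guarantees supply this by assumption: large worlds are improbable [10], test problems follow the training distribution [11], or the training traces are sufficiently rich [9]. For graph networks, local patterns that occur only in large instances are known to cause failures [19]. Two questions remain. How large must the training tasks be? And can the agent ever know that it has finished?

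In this paper we answer both questions from the *vocabulary* of a schema, which records only which attributes are compared and which may move. The agent has this information before it learns anything. For schemas with $m$ predicates and Boolean attributes, the worst-case number of objects needed in training is as follows.

| Vocabulary | Horizon $H$ | Unlimited horizon | Example |
|---|---|---|---|
| Rigid | polynomial in $mH$ | at most a tower of fixed height in $m$ | Taxi, fixed grid |
| Mobile | polynomial in $mH$ | no computable bound | Taxi, any grid |
| Chained | at least $2^{\Omega(m)}$ for $H\ge3$ | no computable bound | Sokoban |

Every vocabulary of the form defined in section 2 lies in exactly one row. Section 3 states the results and section 4 applies them. Complete proofs are in the supplementary material.

The closest earlier work is in parameterised verification, where such bounds are called cutoffs. Verification for all sizes is undecidable in general [1]. Positive results are known for processes that interact through global tests [6, 7], and emptiness is undecidable for automata that communicate along directed paths [12]. These results concern particular communication patterns, whereas we classify all vocabularies. Our criterion follows attribute values around cycles, in the spirit of size-change termination [13] and weak acyclicity [8]. The quantity we bound is an analogue of the length complexity of sequence models [4].

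## 2 Framework

### 2.1 Background

A Deictic OO-MDP [16] is built from object classes with attributes. When an action is taken, each object evaluates a list of predicates in which it is the only grounded object. The truth values select a distribution over effects on its attributes. A proposition is the special case of a predicate that ignores the grounded object.

In the KWIK (knows what it knows) protocol [15], a learner either predicts correctly or returns $\perp$. Its KWIK bound limits the number of times it may return $\perp$ and be shown the answer.

### 2.2 Vocabularies and schemas

We now fix a predicate language. It contains all the Taxi and Sokoban predicates of [16]. In database terms it consists of nested semijoins [14] with offsets.

**Definition 1.** A *vocabulary* $V$ consists of finitely many classes and links. Each class has finitely many integer attributes, called *coordinates*, each declared *fixed* or *movable*. A *link* $\lambda$ of *arity* $k\ge0$ has a source class, a target class, tuples $\alpha^\lambda$ and $\beta^\lambda$ of $k$ distinct coordinates of these respective classes, and an offset $c^\lambda\in\mathbb Z^k$. An object $o$ of the source class *sees* an object $u$ of the target class through $\lambda$ if
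$$u.\beta^\lambda=o.\alpha^\lambda+c^\lambda .$$
We allow $u=o$. Every ordered pair of classes has a link of arity 0, so propositions are always available.

**Definition 2.** A *signature* over $V$ adds a finite set of actions, Boolean attributes called *flags*, and an ordered list of predicates. Some flags are *cleared*, meaning that they must start at 0, and the others are *free*. A *predicate* is a pair $(\lambda,\varphi)$, where $\varphi$ is a Boolean formula in the flags and earlier predicates of the target class of $\lambda$. It holds at $o$ if $o$ sees through $\lambda$ an object satisfying $\varphi$, called a *witness*. The *size* $m$ is the total number of flags and predicates.

**Definition 3.** The *context* of an object consists of its class, its flags and the truth values of its predicates. An *effect* gives new values to its flags and shifts each movable coordinate by $-1$, $0$ or $1$. The *dynamics* $P$ assign a distribution over effects to each context and action. All objects draw their effects simultaneously and independently. A *schema* is a signature together with dynamics.

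A *task* is an initial state: a finite set of objects with arbitrary coordinates and free flags. A *run* is a sequence of states that starts at a task and has positive probability under some action sequence. Attributes with finite domains are encoded by flags. As in [16], rewards are known.

### 2.3 Limitations of small tasks

A schema has finitely many contexts, but some may occur only in large tasks. For example, a box may be waiting for a signal that has to be processed by a long row of other boxes first.

**Definition 4.** Two dynamics *agree for $H$ steps* on a task if every sequence of $H$ actions gives the same distribution of trajectories under both. The *cutoff* $N_V(m,H)$ is the least $N$ with the following property. For every signature over $V$ of size at most $m$, two dynamics that agree for $H$ steps on all tasks with at most $N$ objects agree for $H$ steps on all tasks. For $H=\infty$, agreement means agreement for every finite number of steps.

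A model that is correct up to the cutoff therefore gives the correct value to every policy on every task, for any reward function, over that horizon.

## 3 Learning transition dynamics from small tasks

A *walk* is a sequence of links in which the target class of each is the source class of the next. A link of arity $k$ has *positions* $1,\dots,k$. The step from $\lambda$ to $\mu$ *carries* position $i$ to position $j$ if $\beta_i^\lambda$ and $\alpha_j^\mu$ are the same coordinate. We say that it is carried *along* that coordinate with *weight* $c_j^\mu$. Each step thus defines a partial injection between positions.

**Definition 5.** A *loop* is a walk $\lambda_0,\dots,\lambda_r=\lambda_0$, with $r\ge1$, in which no link has smaller arity than $\lambda_0$. It is *tight* if

1. every position of $\lambda_0$ is carried through all $r$ steps, along fixed coordinates only, and
2. every position that returns to itself has total weight 0.

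**Definition 6.** A vocabulary is *chained* if some loop is not tight. Otherwise it is *mobile* if some link mentions a movable coordinate, and *rigid* if none does.

Let $L_k$ be the number of links of arity $k$, and put $\ell=\prod_k(1+k!\,L_k)-1$. Write $\exp_h$ for the $h$-fold iterate of $x\mapsto2^x$. Constants in $O$ and $\Omega$ depend only on $V$.

**Theorem 1.** The type of a vocabulary $V$ can be found in polynomial time, and the following hold.

1. If $V$ is rigid, then $N_V(m,H)\le(1+mH)^{2\ell}$ for finite $H$, and $N_V(m,\infty)\le\exp_{\ell+1}(O(m))$.
2. If $V$ is mobile, then $N_V(m,H)\le(1+mH)^{2\ell}$ for finite $H$, but $N_V(m,\infty)$ has no computable upper bound.
3. If $V$ is chained, then $N_V(m,H)\ge2^{\Omega(m)}$ for every $H\ge3$, and $N_V(m,\infty)$ has no computable upper bound.

The upper bounds hold for stochastic dynamics. The lower bounds hold for deterministic dynamics, even if the small tasks may be run for unlimited time.

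The lower bounds also apply to performance. Each produces two dynamics that small tasks cannot distinguish, and a large task on which every policy loses at least half of the optimal return under one of them.

At a finite horizon, the small tasks can be cut out of the target task itself.

**Theorem 2.** Let $V$ be rigid or mobile. Take any run with $H$ states and any object $o$ in it. One can delete all but $(1+mH)^{2\ell}$ objects, keeping $o$, so that what remains is a run in which every object has the same contexts as before.

These bounds give a stopping rule. Let $a$ be the largest number of coordinates of a class and $c$ the largest absolute value of an offset entry.

---

**Algorithm 1:** learning a complete model of deterministic dynamics.

**Input:** a signature, a finite horizon $H$, and a KWIK learner for the map from contexts and actions to effects

1. $N\leftarrow(1+mH)^{2\ell}$
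2. $\mathcal T\leftarrow$ all tasks with at most $N$ objects and coordinates in $\{0,\dots,aN(c+2H+1)\}$
3. **while** simulating some sequence of at most $H$ actions on a task in $\mathcal T$ meets $\perp$ **do**
4. &emsp;execute it up to and including that step, and show the learner the missing effect
5. **return** the learner's predictions, replacing any remaining $\perp$ arbitrarily

---

**Theorem 3.** Suppose that the dynamics are deterministic, the signature is known, and the learner may run tasks of its choice.

1. If $V$ is rigid or mobile and the KWIK bound is $B$, then Algorithm 1 stops after at most $B$ episodes. Its model agrees with the true dynamics for $H$ steps on every task.
2. There is a deterministic learning algorithm for schemas over $V$ that always stops with a model correct on all tasks and at all horizons if and only if $V$ is rigid.

The idea behind the upper bounds is to keep a witness for everything an object sees, then witnesses for those witnesses, and so on. This process cannot be stopped early. An object that has lost its witnesses may misbehave, and propositions make that visible everywhere. Tight loops ensure that the process closes up after a bounded number of stages.

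In a rigid vocabulary, moreover, any long run passes through two states that look alike. We splice out the time between them by building a new task whose objects are pairs of old objects.

Conversely, any loop that is not tight can be unrolled into an arbitrarily long chain of objects. Any compared coordinate that moves can serve as a counter.

## 4 Domains

### 4.1 All-passenger any-destination Taxi domain

On a fixed grid, positions can be stored in flags. Every spatial test is then a Boolean combination of flags and propositions such as "some wall is on square $z$". Only links of arity 0 are needed, so the vocabulary is rigid. Here $m$ grows with the area of the grid but not with the number of passengers.

On arbitrary grids, $x$ and $y$ are coordinates. The links of positive arity go from $Passenger$ to $Taxi$, and from $Taxi$ to $Wall$ and $Destination$. They form no loop and the taxi moves, so the vocabulary is mobile.

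The bound can be sharpened in this case. Keep one given object and one witness for each proposition at each time, which makes at most $1+mH$ objects. Two rounds of adding witnesses through the other links then suffice. By Lemmas 1 and 4 below,
$$N_V(m,H)\le(1+mH)^3 .$$
This holds for all rules over these links, whatever the size of the target grid.

### 4.2 Sokoban domain

A box sees a box one square away. This link is a loop of non-zero weight, so the vocabulary is chained. Having two such directions gives a stronger conclusion.

**Proposition 1.** Suppose that some class has links to itself that compare $(x,y)$ with $(x,y)$, with offsets $(-1,0)$ and $(0,-1)$. Then $N_V(m,1)$ has no computable upper bound.

The successful Sokoban transfer in [16] therefore relies on the particular predicates and rules of the game. The kinds of comparison that the game uses, together with propositions, give no such guarantee.

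### 4.3 Nested containers

Rigid vocabularies also describe unbounded hierarchies, such as parcels in rooms in buildings. Let $V_h$ have classes $C_0,\dots,C_h$, where $C_i$ has fixed coordinates $x_1,\dots,x_i$. For $i<h$, include links with offset zero that compare $x_1,\dots,x_i$, going from $C_i$ to $C_{i+1}$, from $C_{i+1}$ to $C_i$, and from $C_i$ to itself. Every link of arity $k$ compares $x_1,\dots,x_k$ with themselves, so $V_h$ is rigid.

**Proposition 2.** For every $h\ge1$, with stochastic dynamics allowed, $N_{V_h}(m,\infty)\ge\exp_h(m-O(1))$.

The height of the tower in Theorem 1 must therefore depend on the vocabulary.

## 5 Concluding remarks

We have classified vocabularies by how large training tasks must be. Polynomially many objects suffice at finite horizons exactly when all loops are tight. An unlimited horizon admits a computable bound exactly when, in addition, no compared coordinate moves.

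The results are worst-case statements and do not cover predicates that count or compare by order. For stochastic dynamics they show that small tasks determine the model, but they do not bound the samples needed to estimate it. The search in Algorithm 1 is not claimed to be efficient. We leave open which chained vocabularies have computable cutoffs at finite horizons.

---

# Supplementary Material

Sections A to F prove Theorems 1 and 2, section G proves Theorem 3, and section H proves the propositions. We use the undecidability of halting for Turing machines started on a blank tape and for two-counter machines started at zero [17].

## A Cutoffs and reachable contexts

A context is *$H$-reachable* if it occurs in a run with at most $H$ states. It is *$\infty$-reachable*, or simply reachable, if it occurs in some run.

**Lemma 1.** Suppose that, in every schema of size at most $m$, each $H$-reachable context is $H$-reachable in a task with at most $N$ objects. Then $N_V(m,H)\le N$.

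*Proof.* Let $P$ and $P'$ agree on the small tasks, and let $z$ be $H$-reachable under $P$. A small run leading to $z$ has the same positive probability under both. Given that run, the next state has the same distribution under both, for every action. An object's effect can be read from its two states, so $P$ and $P'$ coincide at $z$. By induction on time, they agree for $H$ steps on every task. ∎

**Lemma 2.** Take a schema of size $m$ with one action, and call some of its contexts *final*. Suppose that a final context is $H$-reachable, but none occurs in any run with fewer than $N$ objects. Then $N_V(m+O(1),H)\ge N$.

*Proof.* Add cleared flags $done$ and $win$ to each class, and replace the action by two copies. An object in a final context with $done=0$ sets $done$. Under $P$ it also sets $win$ exactly when the first action is taken, and under $P'$ exactly when the second is taken. The two dynamics agree for ever on tasks with fewer than $N$ objects. They differ within $H$ steps on some task. ∎

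For the claim about performance, suppose that the original schema is deterministic. Give reward 1, undiscounted, for passing from a state with no $done$ flag set to a state with a $win$ flag set. On the distinguishing task the optimal return is 1 under both dynamics. The two returns of any one policy sum to at most 1.

## B Recognising the type

For each link $\lambda$, take the graph of steps between links of at least its arity, and restrict it to the strongly connected component of $\lambda$. Form the weighted graph on pairs (link, position) whose edges are the carries within this component.

Condition 1 of Definition 5 fails for some loop at $\lambda$ exactly when a pair reachable from some $(\lambda,i)$ has a step in the component that drops its position or carries it along a movable coordinate.

Condition 2 fails exactly when the strongly connected component of some $(\lambda,i)$ contains a cycle of non-zero weight. Indeed, closed walks from $(\lambda,i)$ that go around such a cycle once and twice have different weights.

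Both properties can be tested in polynomial time, the second by detecting negative cycles for the weights and for their negatives.

## C Finite horizons

Assume that every loop is tight. A *site* is a pair $(\lambda,v)$, where $v$ is an integer tuple whose length is the arity of $\lambda$. An object $u$ of the target class *occupies* the site if $u.\beta^\lambda=v$. An object $o$ of the source class *consults* it if $o.\alpha^\lambda+c^\lambda=v$. Thus $o$ sees exactly the occupants of the sites it consults.

The *site graph* of a run, or of a single state, has an edge $\sigma\to\sigma'$ if some object occupies $\sigma$ at one time and consults $\sigma'$ at a possibly different time.

**Lemma 3.** Every simple path in the site graph has at most $\ell$ sites.

*Proof.* The links along a path form a walk. If an edge $(\lambda,v)\to(\mu,v')$ carries $i$ to $j$ along a fixed coordinate, then $v'_j=v_i+c_j^\mu$.

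Fix $\lambda$ of arity $k$. By tightness, each loop at $\lambda$ induces a map $g$ on $\mathbb Z^k$ that permutes the entries and then translates. A path that follows this loop from $(\lambda,v)$ ends at $(\lambda,g(v))$.

These maps are closed under composition. By condition 2, any of them with trivial permutation is the identity. In particular $g^{k!}$ is the identity. Together with the identity they therefore form a group that embeds in the symmetric group on $k$ letters, so there are at most $k!$ of them.

Let $b_k$ be the largest number of sites on a simple path that uses only arities at least $k$. On such a path, each link of arity $k$ occurs at most $k!$ times, because its first occurrence is joined to every later one by a loop. These at most $k!L_k$ sites cut the path into at most $k!L_k+1$ pieces of higher arity. Hence
$$b_k+1\le(1+k!L_k)(b_{k+1}+1).$$
Since $b_k=0$ above the largest arity, $b_0\le\ell$. ∎

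Call a set $O$ of objects *self-sufficient* for a run if, whenever a predicate holds at a member of $O$ during the run, it has a witness in $O$ at that time.

**Lemma 4.** Restricting a run to a self-sufficient set gives a run with the same contexts.

*Proof.* Fix a time and use induction along the list of predicates. By induction, each member of $O$ satisfies $\varphi$ after the restriction exactly when it did before. A true predicate $(\lambda,\varphi)$ keeps a witness, and a false one gains none. So the contexts are unchanged. Each recorded effect therefore still has positive probability, and by independence so does their combination. The restricted initial state is a task. ∎

*Proof of Theorem 2.* For each predicate $(\lambda,\varphi)$, site $(\lambda,v)$ and time, choose one occupant satisfying $\varphi$ if there is one. Call the chosen objects the *delegates* of the site. A site has at most $mH$ delegates. During the run, an object consults at most $mH$ sites that have delegates.

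Start from $o$, and repeatedly add all delegates of all sites consulted by objects already added. The resulting set is self-sufficient.

Each member is reached by a sequence $o=o_0,o_1,\dots,o_r$, where $o_i$ is a delegate of a site $\sigma_i$ consulted by $o_{i-1}$. If $\sigma_i=\sigma_j$ with $i<j$, we can pass directly from $o_{i-1}$ to $o_j$. In a shortest sequence the sites therefore form a simple path, so $r\le\ell$. The set has at most
$$\sum_{r=0}^{\ell}(mH)^{2r}\le(1+mH)^{2\ell}$$
members. Now apply Lemma 4. ∎

With Lemma 1, this gives the polynomial bounds in Theorem 1.

## D Unlimited horizons in rigid vocabularies

Let $V$ be rigid, so that who sees whom never changes. A *bisimulation* [2] between states $s$ and $s'$ is a relation between their objects with two properties:

- Related objects have the same class and flags.
- For every link, each object seen by one of them is related to an object seen by the other.

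By induction along the predicates, related objects have the same context.

**Lemma 5.** There is a computable $T(m)\le\exp_{\ell+1}(O(m))$ with the following property. Each object in each state can be given one of $T(m)$ *profiles*, so that objects with the same profile are related by a bisimulation between their states.

*Proof.* A *trail* for $u$ is a simple path $\pi=(\sigma_1,\dots,\sigma_r)$ in the site graph that is empty or ends in a site occupied by $u$. Define $p(u,\pi)$ to consist of the class and flags of $u$, together with one entry for each link from its class. If $u$ consults $\sigma$ through that link, the entry is

- the index $i$, if $\sigma=\sigma_i$;
- the set $\{p(w,\pi\sigma): w\text{ occupies }\sigma\}$, if $\sigma$ is not on $\pi$.

The recursion ends by Lemma 3. With $C$ classes and $L$ links, the number of possible values for trails of length $r$ is at most $T_r$, where
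$$T_{\ell+1}=0,\qquad T_r=C\,2^m\bigl(\ell+2^{T_{r+1}}\bigr)^L .$$
The profile of $u$ is its value for the empty trail, and $T(m)=T_0$.

Say that simple paths $\pi$ in $s$ and $\pi'$ in $s'$ *match* if they have equal length and, for every $i$,
$$\{p(w,\pi_{\le i}):w\text{ occupies }\sigma_i\}=\{p(w',\pi'_{\le i}):w'\text{ occupies }\sigma'_i\}.$$
Relate $u$ to $u'$ if they have matching trails $\pi,\pi'$ with $p(u,\pi)=p(u',\pi')$. This includes all pairs with equal profiles.

Consider related objects and their common entry for some link. If it is an index $i$, they consult $\sigma_i$ and $\sigma'_i$. The prefixes of length $i$ match, and the displayed equality relates the occupants in both directions. If the entry is a set, the two extended paths match, and the same conclusion follows. So the relation is a bisimulation. ∎

**Lemma 6.** Every reachable context is $T(m)$-reachable.

*Proof.* Among all tasks, take a shortest run $s_0,\dots,s_n$ in which some object $o$ ends in the given context. Suppose that $n+1>T(m)$. Then $o$ has the same profile at two times $t<t'$. Let $Z$ be a bisimulation between $s_t$ and $s_{t'}$ containing $(o,o)$.

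Build a new task whose objects are the pairs $(u,u')\in Z$. Give the pair the class of $u$ and the flags that $u$ has in $s_0$. For each coordinate $x$, give it the value $\iota(u.x,u'.x)$, computed from $s_0$, where
$$\iota(y,y')=y+K(y'-y).$$
Choose the integer $K$ larger than $|y-z-d|$ for all coordinate values $y,z$ in $s_0$ and all offset entries $d$. Then
$$\iota(y,y')=\iota(z,z')+d\iff y=z+d\ \text{ and }\ y'=z'+d .$$
So $(u,u')$ sees $(w,w')$ exactly when $u$ sees $w$ and $u'$ sees $w'$.

Since $Z$ is a bisimulation, the first components of the pairs seen by $(u,u')$ are exactly the objects seen by $u$. Suppose that every pair carries the flags that its first component has in some state of the run. Then, by induction along the predicates, it also has that component's context. The same holds for second components.

For the first $t$ steps, take the original actions and let each pair copy the effects of its first component. By independence, this has positive probability. Each pair now has the flags of $u$ in $s_t$, which equal those of $u'$ in $s_{t'}$. Continue with the original actions from time $t'$, copying second components.

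The pair $(o,o)$ reaches the given context after $n-(t'-t)$ steps, a contradiction. ∎

Lemmas 1 and 6 and Theorem 2 give $N_V(m,\infty)\le(1+mT(m))^{2\ell}$. This completes part 1 of Theorem 1.

## E Mobile vocabularies

Let the link $\lambda$ mention a movable coordinate $x$. We simulate a two-counter machine. An instruction either increments a counter, or tests one and decrements it if it is not zero.

Free flags give each object at most one role. For $j=1,2,3$ there is a role *$j$-reader* in the source class of $\lambda$ and a role *$j$-target* in its target class. Let $Z_j$ be the proposition that some $j$-reader sees a $j$-target through $\lambda$.

The *$j$-movers* are the $j$-readers if $x$ occurs in $\alpha^\lambda$, and the $j$-targets otherwise. To *advance* or *retreat* $j$ is to shift $x$ by $+1$ or $-1$ in all $j$-movers. Nothing else moves. In a given task, $Z_j$ then depends only on the net displacement $d_j$ of the $j$-movers.

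Each object holds a copy of a finite controller in cleared flags. The controller reads only $Z_1,Z_2,Z_3$, so the copies stay equal. It stops for ever, without finishing, if a check fails. It first checks that $Z_1$ and $Z_2$ are true, and then handles each instruction as follows.

1. Advance 3 and check that $Z_3$ is true.
2. To increment counter $j$, advance $j$ and check that $Z_j$ is false.
3. To test counter $j$, take the zero branch if $Z_j$ is true. Otherwise retreat $j$ and take the other branch.

The final contexts are those in which the simulated machine has halted.

For $j=1,2$, every positive value of $d_j$ is first reached by an increment, where $Z_j$ is checked to be false. So in every task, until a check fails, $d_j$ equals the counter and $Z_j$ is a correct zero test.

A given 3-reader sees a given 3-target for at most one value of $d_3$. Simulating $\tau$ instructions with $n$ objects therefore requires $n^2\ge\tau$.

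Conversely, suppose that the machine halts after $\tau$ instructions. Take one aligned reader and target for each counter, one 3-mover, and $\tau$ partners on its path. This task reaches a final context.

By Lemma 2, a computable bound on $N_V(m,\infty)$ would give a computable bound on $\tau$, and so would decide halting. This completes part 2 of Theorem 1.

## F Chained vocabularies

**Lemma 7.** Let $V$ be chained. Using $O(1)$ flags and deterministic movement, one can divide time into rounds of two steps so that the following hold.

1. In every task, each object has a set of *parents* that is the same in every round.
2. Suppose that every object displays a $b$-bit message during a round. With $O(b)$ further flags and predicates, each object can update its flags at the end of the round according to whether it has no parents, has parents that disagree, or has parents with a given common message.
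3. For every $n$ there is a task with objects $u_0,\dots,u_n$ in which the only parent of $u_j$ is $u_{j+1}$ for $j<n$, and $u_n$ has no parent.

*Proof.* Take a loop $\lambda_0,\dots,\lambda_r=\lambda_0$ that is not tight, and read indices modulo $r$. We arrange *effective offsets* $\tilde c_j$ so that, with weights taken from them,

$(*)$ some position of $\lambda_0$ is not carried around the loop, or returns to itself with non-zero weight.

If $(*)$ holds for the true offsets, use those, and let nothing move.

Otherwise all $k$ positions of $\lambda_0$ are carried around, and one of them passes along a movable coordinate. Replace the loop by $2\cdot k!$ repetitions of it. Now $r\ge2$ and every position returns to itself. If some weight is non-zero, again use the true offsets.

In the remaining case all weights are zero. Choose a step from $\lambda_{q-1}$ to $\lambda_q$ that carries one of these positions along a movable coordinate $x$. Obtain $\tilde c_q$ by adding 1 to the entry for $x$, and leave the other offsets unchanged. That position now has weight 1, so $(*)$ holds.

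*Parents.* Free flags give each object at most one role $j$ modulo $r$, where role $j$ is available in the source class of $\lambda_j$. A cleared flag tracks the parity of time.

Each object has a *reading step*, normally the first step of the round. In the last case above, objects of role $q$ instead shift $x$ by $+1$ in the first step, read in the second step, and then shift back.

The parents of an object of role $j$ are the objects of role $j+1$ that it sees through $\lambda_j$ at its reading step. Objects without a role have no parents. An object being read is always at its initial coordinates. So, for $o$ of role $j$ and $u$ of role $j+1$, the object $u$ is a parent of $o$ exactly when initially
$$u.\beta^{\lambda_j}=o.\alpha^{\lambda_j}+\tilde c_j .$$
This proves part 1.

For part 2, use two predicates for each role and message bit. One asks whether some parent has that bit equal to 0, and the other whether some parent has it equal to 1. Answers obtained in the first step are stored in flags.

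*Chains.* Take objects $u_{-1},u_0,\dots,u_n$, where $u_j$ has role $j$. Put $v_j=u_j.\alpha^{\lambda_j}+\tilde c_j$, and impose $u_{j+1}.\beta^{\lambda_j}=v_j$ for $-1\le j<n$.

Each coordinate of $u_j$ is tied to at most one coordinate of $u_{j-1}$ and at most one of $u_{j+1}$. The equations therefore form disjoint paths and can be solved. Translate the solutions on different paths so that they share no value.

We claim that $v_j\ne v_{j'}$ whenever $j'=j+er$ with $e\ge1$. Suppose otherwise. Then corresponding entries of $u_j.\alpha^{\lambda_j}$ and $u_{j'}.\alpha^{\lambda_j}$ are equal, so they lie on the same path. Every position of $\lambda_j$ therefore returns to itself after $e$ turns of the loop, with weight 0.

These closed paths pass through distinct positions of $\lambda_0$. Since $\lambda_0$ has the smallest arity, they pass through all of them. Every position of $\lambda_0$ is thus carried around the loop. One that returns to itself after a single turn with weight $w$ has $ew=0$. This contradicts $(*)$.

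Finally delete $u_{-1}$. Among the remaining objects, $u_{j'+1}$ is a parent of $u_j$ exactly when $j'\equiv j$ and $v_{j'}=v_j$, that is, when $j'=j$. ∎

### The exponential bound

Let each object display a constant $b$-bit number $z$, stored in free flags. At the end of a round it sets a cleared flag $ok$ if $z=0$, or if it has parents and they all display $z-1$. A context is final if $z=2^b-1$ and the propositions show that no object has $ok=0$.

If a final context occurs, following parents gives objects displaying all of $2^b-1,\dots,0$. So the task has at least $2^b$ objects. A chain with these numbers reaches a final context in $s_2$. The schema has size $O(b)$, so Lemma 2 gives $N_V(m,H)\ge2^{\Omega(m)}$ for $H\ge3$.

### No computable bound

We use the exchange of space and time of Kuusisto and Reiter [12]. Encode the computation of a Turing machine on a blank tape by configurations $w_i:\mathbb Z\to\Gamma$ with
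$$w_{i+1}(x)=\delta\bigl(w_i(x-1),w_i(x),w_i(x+1)\bigr).$$
Here $w_0$ is blank except for the head symbol at 0, and $\delta$ maps three blanks to a blank. A halting symbol occurs in $w_i$ exactly when the machine halts within $i$ steps.

Put $y_i(t)=w_i(t-1-2i)$, and let $y_\infty$ be always blank. Then $y_i(t)$ is blank for $t\le0$, and
$$y_{i+1}(t+1)=\delta\bigl(y_i(t-2),y_i(t-1),y_i(t)\bigr).$$

All objects display a blank in round 0, and then behave as follows.

- An object without parents displays the head symbol in round 1 and blanks afterwards.
- An object with parents displays $\delta$ of their last three common messages, with missing earlier messages read as blanks.
- If its parents ever disagree or display $dead$, it displays $dead$ from then on.

A context is final if it displays a halting symbol.

In any task, let $i(u)$ be the least number of parent steps from $u$ to an object without parents, or $\infty$ if there is no such route. We claim that $u$ displays $y_{i(u)}(t)$ in every round $t$ in which it is not dead. This is immediate if $i(u)=0$. Otherwise its parents have been alive and in agreement so far, and one of them has index $i(u)-1$, where $\infty-1=\infty$. The claim follows by induction on $t$.

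A finite $i(u)$ is smaller than the number of objects. So a final context occurs only if the machine halts, say after $\tau$ steps, and the task has more than $\tau$ objects. A chain of $\tau+1$ objects does reach one. By Lemma 2, a computable bound on $N_V(m,\infty)$ would decide halting. This completes the proof of Theorem 1. ∎

## G Proof of Theorem 3

*Part 1.* By Theorem 2, each $H$-reachable context is $H$-reachable with at most $N$ objects. Sort the at most $aN$ initial coordinate values of such a task. Shrink every gap larger than $c+2H$ to $c+2H+1$, and translate the smallest value to 0.

Differences of absolute value at most $c+2H$ are preserved, and larger ones stay larger than $c+2H$. Each coordinate moves by at most $H$, so no comparison in the run changes. The context is therefore $H$-reachable in a task of $\mathcal T$.

Predictions other than $\perp$ are correct, so each executed episode does reach its missing effect. There are at most $B$ such episodes. When the loop ends, every $H$-reachable context has a correct prediction for every action. The model is thus correct for $H$ steps on all tasks.

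*Part 2.* If $V$ is rigid, run Algorithm 1 with $H=T(m)$ and a learner that memorises effects. By Lemma 6, it learns the effects for every reachable context.

Suppose that $V$ is not rigid and that a learner as in the statement exists. Given a machine, construct the schema of section E or F, and from it the dynamics $P,P'$ of Lemma 2. Simulate the learner on $P$ until it stops.

If it has met a final context, the machine halts. If it has not, it would have returned the same model on $P'$. That model is correct for both, so no final context is reachable and the machine does not halt. This decides halting, a contradiction. ∎

## H Proofs of the propositions

*Proof of Proposition 1.* This is a tiling construction of the classical kind [3]. Call the objects of the given class boxes, and use $\Gamma$ and $\delta$ from section F, for a machine that is not initially halted. Nothing ever changes.

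Each box carries, in free flags, an element of $\Gamma$, an element of $\Gamma^2$, or one of three *base* symbols $\mathsf L,\mathsf S,\mathsf R$. Here $\mathsf S$ stands for the initial head symbol and the other two stand for blanks. Define a partial function $F$ as follows.

- It maps $\mathsf{LL},\mathsf{LS},\mathsf{SR},\mathsf{RR}$ to the corresponding elements of $\Gamma^2$.
- It maps two symbols $p,q\in\Gamma$ to $(p,q)$.
- It maps two pairs $(p,q),(q,r)$ to $\delta(p,q,r)$.

A box is *consistent* if it has a base symbol. It is also consistent if the boxes to its west exist and share a symbol, the boxes to its south exist and share a symbol, and its own symbol is $F$ of these two. A context is final if it carries a halting symbol of $\Gamma$ and no box is inconsistent. The last condition is a nested proposition.

Suppose that a box at $(x,y)$ is final. Diagonal $r$ consists of the squares $(x-r+i,\,y-i)$ for $0\le i\le r$, where on diagonal 0 we consider only the given box. If diagonal $r$ has no base symbol, then every square of diagonal $r+1$ has a well-defined symbol, and $F$ is defined on consecutive ones. So these symbols are all base or all non-base.

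The task is finite, so there is a first base diagonal $r$, and $r$ is smaller than the number of boxes. This diagonal spells a window of $w_0$. Diagonal $r-2i$ then spells a window of $w_i$, so the machine halts within $r/2$ steps.

Conversely, a halting computation supplies such a triangle of boxes. Lemma 2 with $H=1$ finishes the proof. ∎

*Proof of Proposition 2.* We build nested counters, in the manner of Stockmeyer [18]. Put $t_h=2^b$ and $t_i=t_{i+1}2^{t_{i+1}}$. The *children* of an object of class $C_i$ are the objects of class $C_{i+1}$ that share its coordinates.

All flags are cleared. An idle object starts with probability $1/2$ at each step, and a flag records that it has just started. A failed check sets a permanent error flag. We arrange that, as long as no check has failed, an object of class $C_i$ started at time $\tau$ *rings* exactly at times $\tau,\tau+t_i,\tau+2t_i,\dots$.

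In class $C_h$, use a $b$-bit counter. For $i<h$, an object makes two checks.

1. The objects of its class with its coordinates are all idle or all started. Hence they all treat their common children alike.
2. Once it has started, at every step some child rings, and all ringing children have the same value of a flag called the *digit*.

Children that ring when the object starts become permanently *marked*. From then on, the incoming carry is 1 if the object has just started or a marked child rings. Otherwise it is the carry that the object stored in the previous step. Ringing children add the incoming carry to their digits modulo 2, and the object stores the outgoing carry. The object rings when it has just started, or when a marked child rings and its stored carry is 1.

All of this can be expressed by nested predicates, because whether an object rings depends only on its own flags and on its descendants.

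The children form a binary counter with $t_{i+1}$ digits, one for each phase of ringing. A child that starts late either agrees with the digit of its phase or causes an error. The counter starts at zero and is incremented once every $t_{i+1}$ steps. It therefore overflows every $t_i$ steps, as required.

A context is final if it belongs to an object of class $C_0$ that rings, has not just started, and sees no error flag anywhere. That object needs a child in each of $t_1$ phases, so the task has at least $t_1\ge\exp_h(b)$ objects.

Conversely, take one object of class $C_0$, and give each object of class $C_i$ exactly $t_{i+1}$ children with distinct coordinates. With positive probability, every family of children starts at consecutive times beginning with its parent's start. No check then fails, and a final context is reached.

The schema has size $b+O(h)$, so Lemma 2 gives the claim. ∎
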